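\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Co}{\mathit{Co}}
\newcommand{\tstar}{T_{\star}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\restr}[2]{#1|_{#2}}

\title{Two state symmetric phylogenetic mixtures:\\
facets and the complexity of identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the two state symmetric (CFN) model, the mixtures of branch
lengths on a given tree form a convex polytope. Matsen, Mossel and Steel
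described this polytope by a short list of inequalities for the star
tree on four leaves, and asked whether larger star trees have simple
descriptions too. We show that the polytope of the star tree on $n$
leaves has $2^{\Theta(2^n)}$ facets, and that the polytope of every tree
on $n$ leaves has $2^{\Omega(2^n/n)}$ facets. We then show that, given a
CFN mixture on a binary tree by its weights and edge parameters, it is
$\EXP$-complete to decide whether the same distribution is a mixture,
with any number of classes, on another tree. The same holds for deciding
whether it is a mixture on the star tree. Both results hold with
positive, finite branch lengths. In particular, neither exact problem
has a polynomial time algorithm, and this conclusion needs no unproved
hypothesis. We also show that a distribution can be a CFN mixture on
every binary tree without being one on the star tree exactly when there
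are at least five leaves.
\end{abstract}

\bigskip

Different sites of an alignment often evolve with different branch
lengths, even when they share a tree. The expected site-pattern
frequencies are then a weighted average over classes of sites. Such
averaging can hide the tree, since mixtures on different trees may give
exactly the same distribution \cite{ssh,sv,ms}. Other mixtures leave no
doubt about the tree, and one would like to be able to tell the two
situations apart.

We work throughout with the two state symmetric (CFN) model. Trees are
unrooted, have labelled leaves and no vertices of degree two, and need
not be binary. An edge of length $\gamma\in[0,\infty]$ has
\emph{fidelity} $\theta=e^{-2\gamma}\in[0,1]$.

\begin{defn}
A \emph{class} on a tree $T$ is the CFN distribution of site patterns
for one choice of fidelities on $T$. A \emph{mixture} on $T$ is a convex
combination of any number of classes on $T$, and $\Co(T)$ is the set of
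these mixtures. A mixture on $T$ \emph{identifies} $T$ if it is a
mixture on no other tree.
\end{defn}

Our question is then ``can one recognize the mixtures that identify
their tree?''

Matsen, Mossel and Steel \cite{mms} approached this question through
convex geometry. They proved that $\Co(T)$ is a polytope, and found its
vertices and its dimension. For four leaves they also computed an
$H$-description, that is, a list of defining inequalities, for the star
tree $\tstar$. Apart from the requirement that probabilities be
non-negative, the only conditions are $q_{ij}\geq q_{1234}\geq 0$ on the
Fourier coordinates \cite[Observation~20]{mms}. They found further that
$\Co(\tstar)$ is the intersection of the polytopes of the three binary
quartet trees \cite[Observation~21]{mms}. In their conclusion they ask
whether larger star trees have simple $H$-descriptions.

Later work has established generic identifiability when the number of
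classes is bounded \cite{rs}, has explained and limited the mimicking of
unmixed models \cite{ars}, and has determined the linear span of the
mixtures on a tree for equal input models \cite{cs}. Under the CFN model
all trees have the same linear span, so that everything depends on the
inequalities. Facet descriptions such as that of \cite{coons} concern
the lattice polytope of an unmixed toric model, which is a different
object. We know of no earlier lower bound on the number of facets of
$\Co(T)$ beyond the one given by its dimension, and of no hardness
result for the recognition problem.

The first section shows that the quartet results do not extend. The star
polytope on $n$ leaves has $2^{\Theta(2^n)}$ facets. Up to the constant
in the exponent, this is the most that a polytope with so few vertices
can have. Every other tree also has doubly exponentially many facets
(Theorem~\ref{thm:facets}). Moreover, the intersection property fails
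for every $n\geq5$ (Proposition~\ref{prop:five}).

A polytope with many facets may still have an easy membership problem,
and the second section excludes this possibility. For a mixture on a
binary tree, specified by its parameters, it is $\EXP$-complete to
decide whether it identifies the tree, and also whether it is a mixture
on the star tree (Theorem~\ref{thm:exp}). Here $\EXP$ is the class of
problems solvable in time $2^{\mathrm{poly}(N)}$ on inputs of length
$N$. Familiar hardness results in phylogenetics, such as those for
maximum likelihood \cite{ct,roch}, rule out fast algorithms provided
that $\mathsf{P}\neq\mathsf{NP}$. The lower bound here is unconditional
(Corollary~\ref{cor:time}). It is a worst-case bound for the exact
problems.

Both theorems come from one construction, in which a set of auxiliary
leaves imposes linear equations on the valid inequalities for the other
leaves. We use two substantial results from elsewhere: a theorem of
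Figiel, Lindenstrauss and Milman \cite{flm} on symmetric polytopes, and
the no-signaling proof systems of Kalai, Raz and Rothblum \cite{krr}.

\section{Geometry of mixtures on large trees}

In this section we count facets. Let $N(T)$ denote the number of facets
of $\Co(T)$. Every $H$-description of $\Co(T)$ has at least $N(T)$
inequalities.

\begin{thm}\label{thm:facets}
For the star tree on $n\geq12$ leaves,
\[
2^{n-11}-1\;\leq\;\log_2N(\tstar)\;\leq\;2^n .
\]
There is an absolute constant $c>0$ such that every tree $T$ on
$n\geq19$ leaves satisfies
\[
c\,2^n/n\;\leq\;\log_2N(T)\;\leq\;n2^n .
\]
\end{thm}

\subsection{Tests}

We first recall what we need from \cite{mms} and \cite{ss}. Let $X$ be
the leaf set, with $|X|=n$, and take the states to be $x_i=\pm1$. Write
$D[f]$ for the expectation of $f$ under $D$, and put
$q_A(D)=D[\prod_{i\in A}x_i]$. For a class on $T$ this is zero when
$|A|$ is odd. When $|A|$ is even,
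\begin{equation}\label{eq:paths}
q_A=\prod_{e\in\cP(T,A)}\theta(e),
\end{equation}
where $\cP(T,A)$ consists of the edges having an odd number of elements
of $A$ on each side. We identify a mixture with its vector
$(q_A)_{|A|\text{ even}}$, and extend the notation $D[f]$ linearly to
all such vectors.

For a partition $\cS$ of $X$, let $D_{\cS}$ be the distribution which
gives independent uniform states to the blocks. Thus $q_A(D_{\cS})$ is
one if $A$ meets every block in an even number of leaves, and is zero
otherwise. The vertices of $\Co(T)$ are the classes with fidelities in
$\{0,1\}$. These are the $D_{\cS}$ whose blocks span vertex-disjoint
subtrees of $T$, and there are at most $4^n$ of them. If $T'$ refines
$T$ then $\Co(T)\subseteq\Co(T')$. Every $\Co(T)$ has the full dimension
$2^{n-1}-1$ \cite[Proposition~14]{mms}. The marginal of a class on $T$
on a subset $Y$ of the leaves is a class on the restriction
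$\restr{T}{Y}$.

As in the work of \v{S}tefankovi\v{c} and Vigoda \cite{sv} on linear
tests, we study mixtures through the inequalities that they satisfy.

\begin{defn}
A \emph{test} on $X$ is a multilinear polynomial in variables indexed by
$X$, all of whose monomials have even degree. A test $f$ is \emph{valid}
on $T$ if $D[f]\geq0$ for all $D\in\Co(T)$.
\end{defn}

The tests valid on $T$ form a pointed cone $V(T)$ with $N(T)$ extreme
rays. A vector $P$ is a non-negative multiple of a mixture on $T$ if and
only if $P[f]\geq0$ for all $f\in V(T)$.

Let $D_\theta$ be the class on $\tstar$ with fidelities
$\theta\in[0,1]^X$. By (\ref{eq:paths}),
\[
D_\theta[f]=f(\theta).
\]
Hence a test is valid on $\tstar$ exactly when it is non-negative on
$\{0,1\}^X$. We write $\one_S$ for the indicator vector of a set $S$,
and $\theta^A$ for $\prod_{i\in A}\theta_i$.

\begin{lem}\label{lem:product}
Let $A|B$ be a split of $T$ or of a refinement of $T$, and let $g$ and
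$h$ be tests on $A$ and $B$. Then $D[gh]=D[g]D[h]$ for every class $D$
on $T$. In particular, if $g$ is valid on $\restr{T}{A}$ and $h$ is
valid on $\restr{T}{B}$, then $gh$ is valid on $T$.
\end{lem}

\begin{proof}
A class on $T$ is a class on each refinement, so we may assume that
$A|B$ is a split of $T$. For even sets $A'\subseteq A$ and
$B'\subseteq B$, the set $\cP(T,A'\cup B')$ is the disjoint union of
$\cP(T,A')$ and $\cP(T,B')$. Now apply (\ref{eq:paths}).
\end{proof}

For example, the test
\begin{equation}\label{eq:quartet}
\theta_a\theta_c(1-\theta_b\theta_d)
\end{equation}
is valid on any tree whose restriction to $\{a,b,c,d\}$ is $ac|bd$ or a
star.

\subsection{Linear equations between tests}

We now show how to combine many tests on a leaf set $Y$, subject to
linear equations, into one test on a larger leaf set. The tests will sit
on the edges of a graph, with one equation for each triangle. Encoding
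general linear systems by sums of a fixed shape is a familiar idea, used
for example in the universality theorem of De Loera and Onn \cite{dlo}.
What is needed here is a way to realize such sums within $V(T)$.

Let $H$ be a graph with a proper vertex colouring by $\{1,\ldots,5\}$.
Form $H^+$ by adding a cycle $z_1z_2z_3z_4z_5$ on new vertices and
joining each vertex of colour $j$ to $z_j$. Call all the added edges
\emph{guards}. The neighbours of any $z_j$ are pairwise non-adjacent, so
$H^+$ has the same triangles as $H$. We regard edges and triangles as
sets of vertices.

Let $C$ be the vertex set of $H^+$, and let $Y$ be disjoint from $C$. We
write a test on $C\cup Y$ as
\[
f(\theta,\psi)=\sum_{A\subseteq C}\theta^Ac_A(\psi),
\]
where $\psi$ is indexed by $Y$. The polynomial $c_A$ is even or odd
according to the parity of $|A|$. For $S\subseteq C$ put
\[
f_S(\psi)=f(\one_S,\psi)=\sum_{A\subseteq S}c_A(\psi).
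\]

\begin{lem}\label{lem:read}
Suppose that $|f_S|\leq\eta$ on $[-1,1]^Y$ whenever $S$ is a guard or a
triangle. Then, for every $u\in C$, every edge $e$ and every triangle
$uvw$, we have on $[-1,1]^Y$
\[
|c_u|\leq4\eta,\qquad
|f_e(\psi)-f_e(-\psi)|\leq16\eta,\qquad
|f_{uv}+f_{uw}+f_{vw}-2f_\emptyset|\leq25\eta .
\]
\end{lem}

\begin{proof}
If a polynomial is bounded by $\eta$ on $[-1,1]^Y$, then so are its even
and odd parts. The odd part of $f_{uv}$ is $c_u+c_v$, so
$|c_u+c_v|\leq\eta$ for each guard $uv$. An alternating sum around the
five-cycle gives $|c_{z_j}|\leq5\eta/2$. Every other vertex is joined to
this cycle by a guard, which gives the first bound. The second follows
because $f_{uv}(\psi)-f_{uv}(-\psi)=2(c_u+c_v)$. Finally,
\[
f_{uv}+f_{uw}+f_{vw}-2f_\emptyset
=(c_\emptyset+c_{uv}+c_{uw}+c_{vw})+2(c_u+c_v+c_w),
\]
and the first bracket is the even part of $f_{uvw}$.
\end{proof}

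The next lemma is a converse.

\begin{lem}\label{lem:write}
Let $T$ be a tree on $C\cup Y$ such that $C|Y$ is a split of $T$ or of a
refinement. Let $W$, and $G_e$ for each edge $e$ of $H$, be tests valid
on $\restr{T}{Y}$, with $G_{uv}+G_{uw}+G_{vw}=W$ for every triangle
$uvw$. Put $G_{uv}=0$ for guards, and $G_{uv}=W$ for pairs which are not
edges of $H^+$. Then
\begin{equation}\label{eq:assemble}
f=\frac W2+\sum_{\{u,v\}\subseteq C}\theta_u\theta_v
\Bigl(G_{uv}-\frac W2\Bigr)
+|C|^2\,W\sum_{A\subseteq C,\;|A|=4}\theta^A
\end{equation}
is valid on $T$. It satisfies $f_e=G_e$ for every edge $e$, and $f_S=0$
for every guard or triangle $S$.
\end{lem}

\begin{proof}
The last sentence follows by substitution. Let $D_{\cS}$ be a vertex of
$\Co(T)$. Put $\alpha=D_{\cS}[W]$ and $\alpha_{uv}=D_{\cS}[G_{uv}]$, so
that all these numbers are non-negative. By Lemma~\ref{lem:product},
\[
D_{\cS}[f]=\frac\alpha2
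+\sum_{\{u,v\}\subseteq C}q_{uv}\Bigl(\alpha_{uv}-\frac\alpha2\Bigr)
+|C|^2\alpha\sum_{A\subseteq C,\;|A|=4}q_A .
\]
Consider the blocks of size at least two in the partition which $\cS$
induces on $C$. If there are none, the value is $\alpha/2$. If the only
one is a pair $uv$, the value is $\alpha_{uv}$. If the only one is a
triple $uvw$, the value is $\alpha_{uv}+\alpha_{uw}+\alpha_{vw}-\alpha$.
This is zero for a triangle, and is non-negative for any other triple
because one of the first three terms equals $\alpha$. In all remaining
cases $q_A=1$ for some $A\subseteq C$ of size four. The value is then at
least $|C|^2\alpha-\binom{|C|}{2}\alpha/2\geq0$.
\end{proof}

\subsection{The number of facets}

The star tree needs only the two lemmas above. For other trees we also
use the following result.

\begin{thm}[Figiel, Lindenstrauss and Milman \cite{flm}]\label{thm:flm}
There is an absolute constant $c_0>0$ such that a centrally symmetric
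polytope of dimension $d$ with $v$ vertices and $h$ facets satisfies
$\log v\cdot\log h\geq c_0d$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:facets}]
A facet is determined by its set of vertices, and $\Co(\tstar)$ has
fewer than $2^n$ vertices. A facet of $\Co(T)$ is also determined by
$2^{n-1}-1$ affinely independent vertices, chosen from at most $4^n$.
This proves the two upper bounds.

For the lower bounds, let $H$ consist of two triangles $uvs$ and $uvt$
with a common edge, so that $|C|=9$. Root $T$ at a leaf, and take a
lowest vertex with at least nine leaves below it. Each of its child
subtrees has at most eight leaves. Some of these subtrees therefore
together have a leaf set $A$ with $9\leq|A|\leq16$. For the star tree we
can take $|A|=9$. Identify $C$ with a subset of $A$, and put
$Y=X\setminus A$ and $m=|Y|\geq3$.

The polytope of $\restr{T}{C\cup Y}$ is isomorphic to the face of
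$\Co(T)$ on which $q_{A'}=0$ for all $A'\not\subseteq C\cup Y$. A face
has no more facets than the whole polytope. We may therefore replace $T$
by $\restr{T}{C\cup Y}$, and then $C|Y$ is a split of $T$ or of a
refinement.

Choose leaves $1,2\in Y$ with a common neighbour in $\restr{T}{Y}$. For
$i=1,2$, let $p_i$ be the test on $Y$ which, on site patterns, is the
indicator that leaf $i$ differs from all other leaves of $Y$. It is
valid on every tree, and $D_{\cS}[p_i]>0$ exactly when $\{i\}$ is a
block of $\cS$. In particular, $p_i(\one_S)=0$ exactly when $i\in S$ and
$S\neq\{i\}$. Define the cone
\[
\Gamma=\bigl\{(\lambda_1,\lambda_2,B):\ \lambda_1,\lambda_2\geq0,\quad
\lambda_1p_1+\lambda_2p_2\pm B\in V(\restr{T}{Y})\bigr\}.
\]

\begin{claim}\label{claim:gamma}
The cone $\Gamma$ is generated by at most $N(T)$ vectors.
\end{claim}

\begin{proof}
Let $\cF$ consist of the $f\in V(T)$ such that $f_S=0$ for all guards
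and triangles $S$, and such that $f_{ut}$ and $f_{vt}$ vanish at the
zeros in $\{0,1\}^Y$ of $p_1$ and $p_2$ respectively. These conditions
say that $f$ vanishes on certain vertices of $\Co(T)$, so $\cF$ is a
face of $V(T)$. It suffices to show that $\Gamma$ is a linear image of
$\cF$.

Let $f\in\cF$. By Lemma~\ref{lem:read} with $\eta=0$, we have $c_w=0$
for all $w\in C$, and each $f_e$ is a test. It is valid on
$\restr{T}{Y}$. Indeed, extend a class on $\restr{T}{Y}$ to a class $D$
on $T$ by giving fidelity one to the path between the two leaves in $e$,
and fidelity zero to the remaining edges outside the subtree spanned by
$Y$. This is possible because the path shares no edge with that subtree.
Since the $c_w$ vanish, $D[f_e]=D[f]\geq0$.

A test on $Y$ is determined by its restriction to $\psi_1=1$, because
$A'\mapsto A'\setminus\{1\}$ is injective on even sets. The restrictions
of $f_{ut}$ and $p_1$ vanish at all $0/1$ points except $\one_{\{1\}}$.
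Hence $f_{ut}=\lambda_1p_1$ with $\lambda_1\geq0$, and similarly
$f_{vt}=\lambda_2p_2$ with $\lambda_2\geq0$. The two triangle equations
give
\[
f_{us}+f_{vs}=\lambda_1p_1+\lambda_2p_2 .
\]
Thus $f\mapsto(\lambda_1,\lambda_2,f_{us}-f_{vs})$ maps $\cF$ linearly
into $\Gamma$. To see that it is onto, apply Lemma~\ref{lem:write} with
$W=\lambda_1p_1+\lambda_2p_2$ and
\[
G_{uv}=0,\quad G_{ut}=\lambda_1p_1,\quad G_{vt}=\lambda_2p_2,\quad
G_{us}=\frac{W+B}{2},\quad G_{vs}=\frac{W-B}{2}.\qedhere
\]
\end{proof}

Suppose first that $T$ is the star tree, so that $m=n-9$. Let $\Omega$
be the set of points $\one_{\{1\}\cup S}$ with
$\emptyset\neq S\subseteq Y\setminus\{1,2\}$. On $\Omega$ we have
$p_1=0$ and $p_2>0$. Therefore the map
$(\lambda_1,\lambda_2,B)\mapsto(\lambda_2,\restr{B}{\Omega})$ sends
$\Gamma$ into
\begin{equation}\label{eq:box}
\bigl\{(\lambda,y):\ |y(\omega)|\leq\lambda p_2(\omega)
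\text{ for all }\omega\in\Omega\bigr\}.
\end{equation}
This map is onto. Given $(\lambda,y)$, choose a multilinear polynomial
$h$ on $Y\setminus\{1,2\}$ with $h(\one_S)=y(\one_{\{1\}\cup S})$ for
all non-empty $S$, and put
\[
B=(1-\psi_1\psi_2)h_{\mathrm{even}}+(\psi_1-\psi_2)h_{\mathrm{odd}} .
\]
This test agrees with $y$ on $\Omega$ and vanishes when
$\psi_1=\psi_2=1$. At every other point of $\{0,1\}^Y$ we have $p_1>0$.
So $(\lambda_1,\lambda,B)\in\Gamma$ for large $\lambda_1$. The set
(\ref{eq:box}) is a cone over a box of dimension $|\Omega|=2^{m-2}-1$,
and has $2^{|\Omega|}$ extreme rays. Claim~\ref{claim:gamma} now gives
the bound for the star tree.

For a general tree, consider $Q=\{B:(1,1,B)\in\Gamma\}$. This is the
centrally symmetric polytope defined by $|D[B]|\leq D[p_1+p_2]$, where
$D$ ranges over the vertices of $\Co(\restr{T}{Y})$. It has at most
$2\cdot4^m$ facets. Its linear span consists of the tests $B$ such that
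$D[B]=0$ at each vertex with $D[p_1+p_2]=0$. At such a vertex neither
$\{1\}$ nor $\{2\}$ is a block. The subtrees spanned by the blocks of
$1$ and $2$ then both contain the common neighbour of these leaves, so
$1$ and $2$ are in the same block. Hence the span of $Q$ contains all
tests which vanish on the patterns with $x_1=x_2$, and
$\dim Q\geq2^{m-2}$.

By Claim~\ref{claim:gamma}, $Q$ is a linear image of a polytope defined
by two equations in at most $N(T)$ non-negative variables. Each vertex
of that polytope has at most two non-zero coordinates and is determined
by their positions. So $Q$ has at most $N(T)^2$ vertices.
Theorem~\ref{thm:flm} gives
\[
2\log N(T)\cdot\log(2\cdot4^m)\geq c_02^{m-2},
\]
and the result follows since $n-16\leq m\leq n$.
\end{proof}

\noindent{\bf Remark} \ The symmetry between the two states is
essential. For the two state random cluster model with a non-uniform
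stationary distribution, the star polytope has $2^n-n$ vertices and
dimension $2^n-n-1$ \cite[Proposition~15]{mms}. It is therefore a
simplex, with only $2^n-n$ facets.

\subsection{Mixtures on every binary tree}

Some of the new facets are violated by every binary tree. This happens
already with five leaves.

\begin{prop}\label{prop:five}
For every $n\geq5$ there is a distribution which is a mixture on every
binary tree with leaf set $\{1,\ldots,n\}$, but is not a mixture on the
star tree.
\end{prop}

\begin{proof}
It suffices to treat $n=5$, since further leaves can be given
independent uniform states. Let
\[
\varphi=\theta_1\theta_2
(1-\theta_3\theta_4-\theta_3\theta_5-\theta_4\theta_5)
+2\theta_1\theta_3\theta_4\theta_5 .
\]
Then $\varphi(\one_S)$ is positive for $S=12,123,124,125,1345$, and is
zero for all other $S$. A test is determined by its values at the
$\one_S$ with $|S|$ even. Hence a test vanishing at all the zeros of
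$\varphi$ in $\{0,1\}^5$ is a linear combination of $\varphi$ and
$\theta_1\theta_3\theta_4\theta_5$. As it also vanishes at
$\one_{12345}$, it is a multiple of $\varphi$. Thus $\varphi$ defines a
facet of $\Co(\tstar)$.

Let $T$ be binary. If $\{1,2\}$ is a cherry of $T$, then the partition
$12|345$ gives a vertex of $\Co(T)$ at which $\varphi$ has expectation
$-2$. Otherwise $T$ displays a quartet $1a|2b$. The partition with
blocks $\{1,a\}$, $\{2,b\}$ and a singleton then gives a vertex at which
the expectation is $-1$. In either case, a point in the relative
interior of the facet is an interior point of $\Co(T)$. A small
neighbourhood of this point thus lies in $\Co(T)$ for all binary $T$,
and it contains points outside $\Co(\tstar)$.
\end{proof}

\section{Recognizing non-identifiable mixtures}

In this section the input is a binary tree $T$ together with a mixture
on $T$. The mixture is given by listing the weight and the fidelities of
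each class, as rational numbers in binary notation. The number of
classes in a competing mixture is not restricted.

\begin{thm}\label{thm:exp}
Each of the following problems is $\EXP$-complete under polynomial time
many-one reductions.
\begin{itemize}
\item[(i)] Is the given mixture also a mixture on the star tree?
\item[(ii)] Does the given mixture identify $T$?
\end{itemize}
This remains true when all fidelities in the input lie strictly between
zero and one.
\end{thm}

The time hierarchy theorem \cite{hs} provides a language in $\EXP$ which
cannot be decided in time $O(2^N)$. Reducing from it gives the
following.

\begin{cor}\label{cor:time}
There is a constant $c>0$ such that no deterministic algorithm solves
either problem in time $O(2^{N^c})$ on all inputs of length $N$.
\end{cor}

The proof has three steps. We express a computation by simple linear
constraints on exponentially large arrays. We then represent the arrays
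by valid tests. Finally we build a mixture which is separated from other
trees by a test exactly when the computation accepts. All constants
implicit in $O(\cdot)$ below are absolute.

\subsection{Systems of arrays}

For $y\in\{0,1\}^m$, let $y^{(i)}$ denote $y$ with its $i$th bit
changed. A \emph{subcube} is a subset of a cube obtained by fixing some
of the coordinates.

\begin{defn}
An \emph{array system} has unknown functions
$Z_1,Z_2,\ldots:\{0,1\}^m\to[0,\infty)$, with $m$ given in unary, and a
list of constraints of the following kinds.
\begin{itemize}
\item \emph{Sum:} $Z_j=Z_k+Z_l$, for distinct $j,k,l$.
\item \emph{Zero:} $Z_j$ vanishes on a given subcube.
\item \emph{Switch} from $Z_j$ to $Z_k$ at bit $i$, for $j\neq k$: for
every $y$ with $y_i=0$,
\[
Z_j(y)=Z_k(y^{(i)}),\qquad Z_j(y^{(i)})=0,\qquad Z_k(y)=0 .
\]
\end{itemize}
An \emph{$\varepsilon$-solution} is a family of non-negative arrays
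satisfying each of these scalar equations to within $\varepsilon$.
\end{defn}

\begin{prop}\label{prop:arrays}
Let $L\in\EXP$. From a word $\sigma$ one can compute in polynomial time
an array system and a positive integer $M$, in binary, with the
following properties.
\begin{itemize}
\item[(a)] If $\sigma\in L$, there is a solution with values in
$\{0,1\}$ and with $Z_1(0)=1$.
\item[(b)] If $\sigma\notin L$, then for all $\varepsilon\geq0$ every
$\varepsilon$-solution has $Z_1(0)\leq M\varepsilon$.
\end{itemize}
\end{prop}

We derive this from a theorem on multi-prover proofs. A \emph{strategy}
for $k$ provers assigns to each tuple of questions
$s\in(\{0,1\}^\ell)^k$ a probability distribution $p(s,\cdot)$ on tuples
of answers $t\in(\{0,1\}^\ell)^k$. It is \emph{no-signaling} if
\begin{equation}\label{eq:ns}
\sum_{t_j}p(s,t)\ \text{ does not depend on } s_j
\end{equation}
for each $j$. Equivalently, the joint distribution of the answers of any
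set of provers depends only on the questions put to those provers.

\begin{thm}[Kalai, Raz and Rothblum \cite{krr}]\label{thm:krr}
Every $L\in\EXP$ has a polynomial time verifier of the following kind.
On input $\sigma$ it draws a uniform random string $r$, computes
questions $s(r)$ for $k$ provers, receives answers $t$, and accepts or
rejects. Here $k$, $\ell$ and $|r|$ are polynomial in $|\sigma|$. If
$\sigma\in L$, there is a deterministic strategy which is accepted for
every $r$, and in which each $t_j$ is a function of $s_j$. If
$\sigma\notin L$, every no-signaling strategy is accepted with
probability at most $1/2$.
\end{thm}

\begin{proof}[Proof of Proposition~\ref{prop:arrays}]
We use two operations on an array $Z$, each of which introduces new
arrays. To make $Z$ \emph{independent} of bit $i$, require $Z=Z^0+Z^1$
and a switch from $Z^0$ to $Z^1$ at bit $i$. To \emph{erase} bit $i$,
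require
\[
Z=Z^0+Z^1,\qquad Z^0=0\text{ where }y_i=1,\qquad Z'=Z^0+Z^2,
\]
and a switch from $Z^2$ to $Z^1$ at bit $i$. The resulting array $Z'$
equals $Z(y)+Z(y^{(i)})$ where $y_i=0$, and is zero elsewhere.

Take a Boolean circuit of polynomial size, with gates of fan-in at most
two, which on input $(r,s,t)$ outputs zero exactly when $s=s(r)$ and the
verifier rejects $t$. Let $\zeta$ have one bit for each gate, and let
$y=(r,s,t,\zeta)$ have $m$ bits in all. Begin with an array $Z$. Use
zero constraints to make it vanish wherever $\zeta$ records a gate
incorrectly or records the output zero. Erase all the bits of $\zeta$ to
obtain an array $\widehat Z$, and make $\widehat Z$ independent of each
bit of $r$. For each $j$, erase $t_j$ from $\widehat Z$ and make the
result independent of each bit of $s_j$. Finally, let $Z_1$ be obtained
from $\widehat Z$ by erasing all of $t$.

If $\sigma\in L$, let $Z(r,s,t,\zeta)$ be one when $t$ is the answer of
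the deterministic strategy to $s$ and $\zeta$ is correct, and zero
otherwise. There is exactly one non-zero entry for each $(r,s)$. All the
derived arrays therefore have values in $\{0,1\}$, and (a) follows.

Now let $\sigma\notin L$ and take an $\varepsilon$-solution. In this
proof, $\approx$ means equality to within $2^{O(m)}\varepsilon$. Each
erasure at most doubles the existing error and adds $O(\varepsilon)$.
Thus $p(s,t)=\sum_\zeta Z(0,s,t,\zeta)$ is non-negative, satisfies
(\ref{eq:ns}) up to $\approx$, and has $\sum_tp(0,t)\approx Z_1(0)$.
Moreover, whenever the verifier rejects $t$ on $r$,
\[
p(s(r),t)\approx\sum_\zeta Z(r,s(r),t,\zeta)\approx0 .
\]

We round $p$ to an exact solution of (\ref{eq:ns}) in a standard way.
Let $\Pi_j$ be the orthogonal projection onto the functions which
satisfy the $j$th condition. Explicitly, $\Pi_j$ subtracts the average
over $t_j$ and adds the average over $(s_j,t_j)$. Hence
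$\Pi_jp\approx p$. The $\Pi_j$ act on different coordinates, so they
commute, and $p'=\Pi_1\cdots\Pi_kp$ satisfies every condition. Also
\[
\|p-p'\|_2\leq\sum_j\|p-\Pi_jp\|_2\leq2^{O(m)}\varepsilon .
\]
Adding a constant of this size to $p'$ gives a non-negative function
$p''\approx p$ which satisfies (\ref{eq:ns}). So $p''$ is $\mu$ times a
no-signaling strategy, where $\mu\approx Z_1(0)$. Its mass on rejected
answers, averaged over $r$, is at least $\mu/2$ by
Theorem~\ref{thm:krr}, and is also $\approx0$. Therefore
$Z_1(0)\leq2^{O(m)}\varepsilon$, which proves (b).
\end{proof}

\subsection{From arrays to tests}

Each of the $m$ bits will be represented by a set of four leaves, which
we call a \emph{cell}. On a cell we use the tests
\begin{align*}
g_0&=(1-\psi_1\psi_2)(1-\psi_3\psi_4),\\
g_1&=\psi_1\psi_2(1-\psi_3\psi_4),\\
g_\pm&=\tfrac12\bigl[(1+\psi_1\psi_2)(1-\psi_3\psi_4)
\pm(\psi_1+\psi_2)(\psi_3-\psi_4)\bigr].
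\end{align*}
All four are valid on $12|34$. For $g_1$ this is (\ref{eq:quartet}). The
others are non-negative on every site pattern; in particular $g_+$ and
$g_-$ are four times the indicators of $x_1=x_2=x_3\neq x_4$ and
$x_1=x_2=x_4\neq x_3$. They satisfy
\begin{equation}\label{eq:relation}
g_0+2g_1=g_++g_- .
\end{equation}
Put $\rho_0=(0,0,1,0)$ and $\rho_1=(1,1,1,0)$. For $i,j\in\{0,1\}$, the
value $g_i(\rho_j)$ is one if $i=j$ and zero otherwise. Thus $g_0$ and
$g_1$ can stand for the two values of a bit. The next lemma shows that
(\ref{eq:relation}) can enforce a switch. The polynomials in it need not
be even.

\begin{lem}\label{lem:switch}
Let $U_0,U_1,U_+,U_-$ be multilinear polynomials in four variables with
$|U_0+2U_1-U_+-U_-|\leq\varepsilon$ on $\{0,1\}^4$. Suppose that for
each $\nu\in\{0,1,+,-\}$ and each zero $z\in\{0,1\}^4$ of $g_\nu$, both
$|U_\nu(z)|$ and $|U_\nu(-z)|$ are at most $\varepsilon$. Then
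$|U_0(\rho_0)-U_1(\rho_1)|=O(\varepsilon)$.
\end{lem}

\begin{proof}
It suffices to treat $\varepsilon=0$. That case shows that the linear
form $U_0(\rho_0)-U_1(\rho_1)$ is a fixed linear combination of the
finitely many forms in the hypotheses, and the general case follows.

All four tests vanish when $\psi_3=\psi_4=1$. By multilinearity,
$U_\nu(s,t,1,1)=U_\nu(s,t,-1,-1)=0$ for all real $s,t$. Consequently
\[
U_\nu(s,t,1,0)=\tfrac12U_\nu(s,t,1,-1)=U_\nu(s,t,0,-1).
\]
Call this common value $u_\nu(s,t)$. For $s,t\in\{0,1\}$, a zero of
$g_\nu$ at $(s,t,1,0)$ gives $u_\nu(s,t)=0$, and a zero at $(s,t,0,1)$
gives $u_\nu(-s,-t)=0$. Now
\begin{gather*}
g_0(s,t,1,0)=g_0(s,t,0,1)=1-st,\qquad g_1(s,t,1,0)=st,\\
g_+(s,t,0,1)=g_-(s,t,1,0)=\tfrac12(1-s)(1-t).
\end{gather*}
It follows that $u_0(1,1)=u_0(-1,-1)=0$, and that for some constants
\[
u_1=\kappa st,\qquad u_+=\kappa_+(1+s)(1+t),\qquad
u_-=\kappa_-(1-s)(1-t).
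\]
Evaluating $u_0+2u_1=u_++u_-$ at $(1,1)$ and $(-1,-1)$ gives
$\kappa_+=\kappa_-=\kappa/2$. Evaluating it at $(0,0)$ then gives
$u_0(0,0)=\kappa=u_1(1,1)$, as required.
\end{proof}

Write $\|f\|$ for the sum of the absolute values of the coefficients of
$f$.

\begin{prop}\label{prop:tests}
From an array system one can construct in polynomial time a binary tree
$T_0$ on a leaf set $X_0$, a set $S^*\subseteq X_0$, and a list $\cL$ of
subcubes of $\{0,1\}^{X_0}$, with the following properties.
\begin{itemize}
\item[(a)] Suppose that the system has a solution with values in
$\{0,1\}$ and with $Z_1(0)=1$. Then some test $f$ valid on $T_0$
vanishes on every subcube in $\cL$, has no constant term, and satisfies
$f(\one_{S^*})=1$ and $\|f\|\leq2^{O(|X_0|)}$.
\item[(b)] Let $X\supseteq X_0$ have $n$ elements, and extend the
subcubes to $\{0,1\}^X$ by leaving the new coordinates free. Let $f$ be
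a test on $X$ which is valid on $\tstar$ and is at most $\eta$ on all
these subcubes. Then for each $\omega\in\{0,1\}^{X\setminus X_0}$ the
system has an $O(3^n\eta)$-solution with $Z_1(0)=f(\one_{S^*},\omega)$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{The equations.} Introduce a variable $G_j$ for each array $Z_j$,
and an equation $G_j=G_k+G_l$ for each sum constraint. For each switch
from $Z_j$ to $Z_k$, introduce four further variables $F_+,F_-,J,J'$ and
the equations
\[
J=G_j+G_k,\qquad J'=J+G_k,\qquad J'=F_++F_- .
\]
These imply $G_j+2G_k=F_++F_-$. Call the variables introduced so far
\emph{primary}. Add one variable $G_{\mathrm{nil}}$, which will be
forced to vanish. Replace each equation $G=G'+G''$ by the two equations
\begin{equation}\label{eq:triples}
G+\bar G+G_{\mathrm{nil}}=W,\qquad G'+G''+\bar G=W,
\end{equation}
where $\bar G$ is a new variable. Every equation now says that three
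distinct variables have the common sum $W$.

\emph{The graph.} For each variable take an edge, with ends coloured $4$
and $5$. For each equation take a triangle, with vertices coloured
$1,2,3$, and assign its three sides to the three variables of the
equation. All these pieces are vertex-disjoint. Whenever a side $tt'$ is
assigned to the variable with edge $ss'$, add the edges $st$, $st'$ and
$s't$. Call $st'$ and $s't$ \emph{null} edges.

The resulting graph $H$ is properly coloured. Contracting the pieces
gives a bipartite graph, so a triangle of $H$ meets at most two pieces.
Hence the triangles of $H$ are those of the equations, together with
$stt'$ and $ss't$ for each assignment. Form $H^+$, with vertex set $C$.

\emph{The tree and the subcubes.} Let $X_0$ consist of $C$, of $m$
cells, and of two more leaves $o,o'$. Let $T_0$ be any binary tree in
which each of the following is one side of a split: the set $C$, the
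pair $\{o,o'\}$, each cell, and the pairs $\{1,2\}$ and $\{3,4\}$ of
each cell. The list $\cL$ consists of the following subcubes, in which
all coordinates not mentioned are free.
\begin{enumerate}
\item The coordinates in $C$ equal $\one_S$, where $S$ is a guard, a
triangle, a null edge, or the edge of $G_{\mathrm{nil}}$.
\item For each zero constraint on $Z_j$: the coordinates in $C$ indicate
the edge of $G_j$, and cell $i$ equals $\rho_{y_i}$ for each bit $y_i$
fixed by the constraint.
\item For each switch from $Z_j$ to $Z_k$ at bit $i$, each pair $(G,g)$
among
\[
(G_j,g_0),\quad(G_k,g_1),\quad(F_+,g_+),\quad(F_-,g_-),
\]
and each zero $z\in\{0,1\}^4$ of $g$: the coordinates in $C$ indicate
the edge of $G$, and cell $i$ equals $z$.
\end{enumerate}
Let $S^*$ consist of the edge of $G_1$, the third leaf of each cell, and
$o,o'$.

\emph{Proof of (a).} Write $g^{[i]}$ for a test $g$ placed on cell $i$,
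and put
\[
G_j=\psi_o\psi_{o'}\sum_{y\in\{0,1\}^m}Z_j(y)\prod_{i=1}^mg^{[i]}_{y_i}.
\]
For a switch from $Z_j$ to $Z_k$ at bit $i$, we have
$G_j=g_0^{[i]}\Phi$ and $G_k=g_1^{[i]}\Phi$ with the same cofactor
$\Phi$. Put $F_\pm=g_\pm^{[i]}\Phi$, $J=G_j+G_k$ and $J'=J+G_k$. By
(\ref{eq:relation}), all the equations between primary variables hold.
Let $W$ be the sum of all the primary variables, and put
$G_{\mathrm{nil}}=0$ and $\bar G=W-G$ in (\ref{eq:triples}). Each of
these tests is a non-negative combination of products of valid tests on
the cells and on $\{o,o'\}$. By Lemma~\ref{lem:product}, each is valid
on $\restr{T_0}{X_0\setminus C}$.

Label the edge of a variable $G$, and every side assigned to it, by $G$.
Label the null edges by zero. Label the remaining edge $st$ of each
assignment by $W-G$; this is valid, being the sum of the other two
variables of the equation. The labels on every triangle now sum to $W$.

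Lemma~\ref{lem:write} gives a test $f$ valid on $T_0$ which vanishes on
the subcubes of type~1. It vanishes on those of type~2 because the zero
constraints hold. It vanishes on those of type~3 because $G$ has the
factor $g^{[i]}$. Every monomial of $f$ contains $o$ and $o'$, and
$f(\one_{S^*})=Z_1(0)=1$. Each of the four tests on a cell has norm at
most four, so (\ref{eq:assemble}) gives
$\|f\|\leq|X_0|^{O(1)}8^m\leq2^{O(|X_0|)}$.

\emph{Proof of (b).} Put $Y=X\setminus C$. A multilinear polynomial
bounded in absolute value by $\eta$ on $\{0,1\}^k$ is bounded by
$3^k\eta$ on $[-1,1]^k$, since $|t|+|1-t|\leq3$ for $|t|\leq1$. So on
each subcube in $\cL$ we may let the free coordinates range over
$[-1,1]$, and still have $|f|\leq3^n\eta$. In this proof, $\approx$
means equality to within $O(3^n\eta)$, uniformly for arguments in
$[-1,1]$.

Interpret each variable $G$ as the polynomial $f_e$, where $e$ is its
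edge, and put $W=2f_\emptyset$. By the subcubes of type~1 and
Lemma~\ref{lem:read}, the polynomials $f_e$ on the sides of any triangle
have sum $\approx W$, and
\begin{equation}\label{eq:even}
G(-\psi)\approx G(\psi)
\end{equation}
for every variable $G$. The polynomials on null edges are $\approx0$.
Comparing the triangles $stt'$ and $ss't$ therefore gives
$f_{tt'}\approx f_{ss'}$. Hence all the equations (\ref{eq:triples})
hold up to $\approx$. Since $G_{\mathrm{nil}}\approx0$, so do the
equations between primary variables.

Define $Z_j(y)$ to be the value of $G_j$ when each cell $i$ equals
$\rho_{y_i}$, the coordinates $o,o'$ equal one, and the coordinates
outside $X_0$ equal $\omega$. This is a value of $f$ on $\{0,1\}^X$, so
it is non-negative, and $Z_1(0)=f(\one_{S^*},\omega)$. We have just seen
that the sum constraints hold up to $\approx$. The zero constraints do
so by the subcubes of type~2.

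Consider a switch from $Z_j$ to $Z_k$ at bit $i$. Fix the coordinates of
$Y$ outside cell $i$ at values $\chi$ as in the previous paragraph. Then
$G_j,G_k,F_+,F_-$ become polynomials $U_0,U_1,U_+,U_-$ in four
variables, with $U_0+2U_1\approx U_++U_-$. For $(G,g)$ and $z$ as in a
subcube of type~3, we have $G(z,\chi)\approx0$, and by (\ref{eq:even})
\[
G(-z,\chi)\approx G(z,-\chi)\approx0 .
\]
Lemma~\ref{lem:switch} gives $U_0(\rho_0)\approx U_1(\rho_1)$. Also
$U_0(\rho_1)\approx0$ and $U_1(\rho_0)\approx0$, because
$g_0(\rho_1)=g_1(\rho_0)=0$. These are the three equations of the
switch.
\end{proof}

\subsection{From tests to mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Both problems are in $\EXP$. One computes the $2^{n-1}$ coordinates of
the given mixture. Then, for each of the $2^{O(n\log n)}$ trees, one
solves a linear program with at most $4^n$ variables.

For hardness, fix $L\in\EXP$ and a word $\sigma$, and apply
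Propositions~\ref{prop:arrays} and~\ref{prop:tests}. Let
$X=X_0\cup\{a,b,c,d\}$ and $n=|X|$. Subdivide an edge of $T_0$, and form
three binary trees $T$, $T_a$ and $T_b$ by attaching there,
respectively, the rooted trees
\[
(((a,b),c),d),\qquad(((a,c),b),d),\qquad(((b,c),a),d).
\]
When $\sigma\in L$, let $f^*$ be the test from
Proposition~\ref{prop:tests}(a), and put
\[
t_a=\theta_a\theta_c(1-\theta_b\theta_d)f^*,\qquad
t_b=\theta_b\theta_c(1-\theta_a\theta_d)f^* .
\]
By Lemma~\ref{lem:product}, $t_a$ is valid on $T_a$ and $t_b$ is valid
on $T_b$. Both are therefore valid on $\tstar$.

For each subcube in $\cL$, extended to $\{0,1\}^X$, take the class
$D_\theta$ where $\theta$ is the centre of the subcube. For any test
$f$, the value $D_\theta[f]$ is the average of $f$ over the subcube. Let
$R$ be the sum of these classes. Let $E=D_{\cS}$, where $\cS$ has the
blocks $\{a,b\}$ and $\{c,d\}\cup S^*$ and otherwise singletons. All of
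these are classes on $T$. Put
\[
P=E+KM6^nR,
\]
where $K$ is a sufficiently large absolute integer constant. We postpone
normalizing the weights until the end.

\begin{claim}\label{claim:star}
If $\sigma\in L$ then $P[t_a]=P[t_b]=-1$. If $\sigma\notin L$ then $P$
is a positive multiple of a mixture on $\tstar$.
\end{claim}

\begin{proof}
Let $\sigma\in L$. Since $f^*$ vanishes on the subcubes, $R[t_a]=0$.
Lemma~\ref{lem:product} gives
\[
E[t_a]=\bigl(q_{ac}(E)-q_{abcd}(E)\bigr)f^*(\one_{S^*})=-1 .
\]
The calculation for $t_b$ is the same.

Let $\sigma\notin L$, and let $f$ be any test on $X$ valid on $\tstar$.
We must show that $P[f]\geq0$. Let $\eta$ be the maximum of $f$ on the
subcubes, so that $R[f]\geq2^{-n}\eta$. Let $\phi(s,t)$ be the value of
$f$ at $\one_{S^*}$ on $X_0$, with $\theta_a=s$, $\theta_b=t$ and
$\theta_c=\theta_d=1$. As $f$ is even, we can compute $E[f]$ with the
block $\{c,d\}\cup S^*$ in state $+1$. As $\phi$ is multilinear, this
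gives
\[
E[f]=\tfrac12\bigl(\phi(1,1)+\phi(-1,-1)\bigr)
=\phi(1,1)+2\phi(0,0)-\phi(1,0)-\phi(0,1).
\]
The first two terms on the right are non-negative. By
Propositions~\ref{prop:tests}(b) and~\ref{prop:arrays}(b), the values
$\phi(1,0)$ and $\phi(0,1)$ are $O(M3^n\eta)$. Thus
$E[f]\geq-KM6^nR[f]$ for a suitable $K$.
\end{proof}

For problem (ii) we add classes which determine the rest of the tree.
By repeatedly deleting one leaf of a cherry, order $X\setminus\{a,b\}$
as $v_1,\ldots,v_{n-2}$ so that, for $4\leq k\leq n-2$, the leaf $v_k$
belongs to a cherry $\{u_k,v_k\}$ of $\restr{T}{v_1\ldots v_k}$. Choose
$w_k,w_k'$ among $v_1,\ldots,v_{k-1}$ so that the median of
$u_k,w_k,w_k'$ in $\restr{T}{v_1\ldots v_{k-1}}$ is the neighbour of
$u_k$. Put $v_{n-1}=a$ and $v_n=b$, and for these two values of $k$ put
$(u_k,w_k,w_k')=(c,d,o)$.

For $4\leq k\leq n$ let $E_k=D_{\cS}$, where $\cS$ has the blocks
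$\{u_k,v_k\}$ and $\{w_k,w_k'\}$ and otherwise singletons. Each $E_k$ is
a class on $T$. It is also a class on $T_a$, because these two trees
agree after either $a$ or $b$ is deleted. With
$\mu=q_\emptyset(P)\geq1$, put
\[
P^+=P+\mu\sum_{k=4}^n3^{n-k+1}E_k .
\]

\begin{claim}\label{claim:ident}
If $\sigma\in L$, then for every tree $T'\neq T$ on $X$ there is a test
$t$ valid on $T'$ with $P^+[t]\leq-1$ and $\|t\|\leq2^{O(n)}$. If
$\sigma\notin L$ then $P^+$ is a positive multiple of a mixture on
$T_a$.
\end{claim}

\begin{proof}
The second statement follows from Claim~\ref{claim:star}, so let
$\sigma\in L$. Suppose first that $T'$ fails to display the quartet
$u_kv_k|w_kw_k'$ for some $k$. By (\ref{eq:quartet}), one of
\[
\theta_{v_k}\theta_{w_k}(1-\theta_{u_k}\theta_{w_k'}),\qquad
\theta_{v_k}\theta_{w_k'}(1-\theta_{u_k}\theta_{w_k})
\]
is valid on $T'$; call it $t$. Its expectation is at most one under
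every class. It is $-1$ under $E_k$, and it is zero under $E_j$ for
$j<k$, where $v_k$ is a singleton. Therefore
\[
P^+[t]\leq\mu\Bigl(1+\sum_{j>k}3^{n-j+1}-3^{n-k+1}\Bigr)\leq-1 .
\]

Now suppose that $T'$ displays all these quartets. If $T'$ and $T$ agree
on $v_1,\ldots,v_{k-1}$, where $4\leq k\leq n-2$, then the $k$th quartet
forces $v_k$ to attach in the interior of the pendant edge of $u_k$. By
induction, the two trees agree on $X\setminus\{a,b\}$. The last two
quartets force both $a$ and $b$ to attach in the interior of the pendant
edge of $c$ in this common restriction. Thus $T'$ is $T_a$, $T_b$, or
the contraction of $T_a$ in which $a,b,c$ have a common neighbour. In
each case $t_a$ or $t_b$ is valid on $T'$.

Every monomial of $t_a$ contains $a$ and at least two leaves of $X_0$,
since $f^*$ has no constant term. The only one of our quartets which
contains $a$ is $\{a,c,d,o\}$. Hence $E_k[t_a]=0$ for all $k$, and
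$P^+[t_a]=-1$. Likewise $P^+[t_b]=-1$.
\end{proof}

It remains to make the branch lengths positive and finite. Let $P^\circ$
be $P$ for problem (i) and $P^+$ for problem (ii). Let $\beta=2^{O(n)}$
be an integer bounding the norms of the tests in the two claims, and put
$\gamma=1/(4\beta)$. Let $D_{1/2}$ be the class on $\tstar$ with all
fidelities $1/2$, and regard $P^\circ+\gamma D_{1/2}$ as a weighted sum
of classes on $T$. In every class, replace each fidelity $0$ by $\delta$
and each fidelity $1$ by $1-\delta$. Write the result as
\[
\widetilde P=P^\circ+\gamma D_{1/2}+\Delta .
\]
By (\ref{eq:paths}),
$|q_A(\Delta)|\leq2n\delta\,(q_\emptyset(P^\circ)+1)$. We choose a
rational $\delta\in(0,1/2)$, with polynomially many bits, so that this
bound is less than $\gamma4^{-n}$.

If $\sigma\in L$, each test $t$ supplied by the claims has
$\widetilde P[t]\leq-1+2\gamma\beta<0$. After normalization,
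$\widetilde P$ is therefore not a mixture on $\tstar$ in case (i), and
it identifies $T$ in case (ii).

Suppose that $\sigma\notin L$. M\"obius inversion gives
\[
\Delta=\sum_{S\subseteq X}\xi_SD_{\one_S},\qquad
\xi_S=\sum_{A\supseteq S,\ |A|\text{ even}}(-1)^{|A\setminus S|}q_A(\Delta),
\]
and $|\xi_S|<\gamma2^{-n}$. Since $D_{1/2}=2^{-n}\sum_SD_{\one_S}$, the
vector $\gamma D_{1/2}+\Delta$ is a combination of all the vertices of
$\Co(\tstar)$ with strictly positive coefficients. By the claims, the
normalization of $\widetilde P$ lies in the interior of $\Co(\tstar)$ in
case (i), and in the interior of $\Co(T_a)$ in case (ii).

The normalized mixture has polynomially many classes, and its parameters
can be computed in polynomial time. We have thus reduced the complement
of $L$ to problem (i), and $L$ to problem (ii). As $\EXP$ is closed
under complementation, the theorem follows.
\end{proof}

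\noindent{\bf Remark} \ The mixtures of classes with positive, finite
branch lengths form a dense convex subset of $\Co(T')$, and so they
include its interior. The reductions therefore give the same answers if
the competing mixture must also have positive, finite branch lengths.

\section{Conclusion}

On four leaves, a few inequalities decide whether a CFN mixture could
have come from the star tree, and the same inequalities describe the
mixtures which fit every tree. The second statement fails from five
leaves onwards. The number of inequalities grows doubly exponentially,
and the exact recognition problems are complete for exponential time. In
this sense the obvious method, a linear program over the vertices found
in \cite{mms}, cannot be replaced by an efficient one.

These are worst-case results. The hard mixtures have a number of classes
that grows with the tree, some exponentially small weights, and some
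exponentially short branches. We do not know the complexity of
recognition when the number of classes in the input is fixed. Even a
single class is of interest: Proposition~22 of \cite{mms} says which
quartet trees lie in the star polytope, and it would be useful to have a
criterion for larger trees. It also remains to close the factor of order
$n^2$ between the two bounds on $\log N(T)$ for binary trees.

\begin{thebibliography}{99}

\bibitem{ars}
E.~S. Allman, J.~A. Rhodes and S.~Sullivant.
When do phylogenetic mixture models mimic other phylogenetic models?
\emph{Syst. Biol.} 61:1049--1059, 2012.

\bibitem{cs}
M.~Casanellas and M.~Steel.
Phylogenetic mixtures and linear invariants for equal input models.
\emph{J. Math. Biol.} 74, 2017. arXiv:1602.04671.

\bibitem{ct}
B.~Chor and T.~Tuller.
Finding a maximum likelihood tree is hard.
\emph{J. ACM} 53:722--744, 2006.

\bibitem{coons}
J.~I. Coons and S.~Sullivant.
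The Cavender-Farris-Neyman model with a molecular clock.
arXiv:1805.04175, 2018.

\bibitem{dlo}
J.~A. De Loera and S.~Onn.
All linear and integer programs are slim 3-way transportation programs.
\emph{SIAM J. Optim.} 17:806--821, 2006.

\bibitem{flm}
T.~Figiel, J.~Lindenstrauss and V.~D. Milman.
The dimension of almost spherical sections of convex bodies.
\emph{Acta Math.} 139:53--94, 1977.

\bibitem{hs}
J.~Hartmanis and R.~E. Stearns.
On the computational complexity of algorithms.
\emph{Trans. Amer. Math. Soc.} 117:285--306, 1965.

\bibitem{krr}
Y.~T. Kalai, R.~Raz and R.~D. Rothblum.
How to delegate computations: the power of no-signaling proofs.
\emph{J. ACM} 69, 2022. Preliminary version in STOC 2014; ECCC TR13-183.

\bibitem{mms}
F.~A. Matsen, E.~Mossel and M.~Steel.
Mixed-up trees: the structure of phylogenetic mixtures.
\emph{Bull. Math. Biol.} 70:1115--1139, 2008. arXiv:0705.4328.

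\bibitem{ms}
F.~A. Matsen and M.~Steel.
Phylogenetic mixtures on a single tree can mimic a tree of another
topology.
\emph{Syst. Biol.} 56:767--775, 2007.

\bibitem{rs}
J.~A. Rhodes and S.~Sullivant.
Identifiability of large phylogenetic mixture models.
\emph{Bull. Math. Biol.} 74:212--231, 2012.

\bibitem{roch}
S.~Roch.
A short proof that phylogenetic tree reconstruction by maximum
likelihood is hard.
\emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 3:92--94, 2006.

\bibitem{ss}
C.~Semple and M.~Steel.
\emph{Phylogenetics}. Oxford University Press, 2003.

\bibitem{ssh}
M.~A. Steel, L.~A. Sz\'ekely and M.~D. Hendy.
Reconstructing trees when sequence sites evolve at variable rates.
\emph{J. Comput. Biol.} 1:153--163, 1994.

\bibitem{sv}
D.~\v{S}tefankovi\v{c} and E.~Vigoda.
Phylogeny of mixture models: robustness of maximum likelihood and
non-identifiable distributions.
\emph{J. Comput. Biol.} 14:156--189, 2007.

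\end{thebibliography}

\end{document}
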